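# Escape to Infinity of Minimizing Branches under Heat Kernel Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian continuation follows a local minimizer $x_t$ of the heat regularization $P_tf$ as the scale $t$ varies. A branch can end because its Hessian becomes singular, but it might also end by leaving every compact set. The available continuation criterion excludes this by hypothesis. We determine exactly when it can happen. In dimension $n\ge2$, consider objectives that grow at least quadratically and at most like $|x|^2e^{B(\log|x|)}$, with $B$ nondecreasing. Escape in finite time is possible if and only if $\int^\infty dL/B(L)<\infty$. In that case it occurs for a smooth objective, along the branch issuing from the global minimizer, with Hessian bounded below by the identity. Polynomial tails of degree $m>2$ exclude escape in finite time and give the sharp bound $\log|x_t|\le Ct^{(m-2)/2}$. In dimension one, every branch of a nonconstant, exponentially bounded objective satisfies a polynomial bound with an absolute exponent.

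## 1. Introduction

A nonsmooth or nonconvex objective $f:\mathbb R^n\to\mathbb R$ is often studied through its Gaussian averages
$$
u(t,x)=(P_tf)(x)=\int_{\mathbb R^n}f(x+y)\,G_t(y)\,dy,\qquad G_t(y)=(4\pi t)^{-n/2}e^{-|y|^2/4t}.
$$
A nondegenerate local minimizer of $P_tf$ moves according to the continuation equation [2]
$$
\dot x_t=-\bigl(\nabla^2u(t,x_t)\bigr)^{-1}\,\partial_t\nabla u(t,x_t). \tag{1}
$$

Jo [1] showed that (1) is solvable at the global minimizer for small $t$. The assumptions are quadratic growth, polynomial tails, and a local profile $\sum_i|x_i|^a$; a revised version allows growth of any order $p>0$. The same paper proves that a branch extends past a finite scale $T$ exactly when its Hessian stays uniformly positive, *provided that $x_t$ has a finite limit as $t\to T$*.

We ask whether this proviso can fail, and how fast a branch can travel. Coercivity confines global minimizers. A continued branch, however, may become a merely local minimizer. Its energy then keeps increasing, and it is free to enter larger and larger sublevel sets.

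Earlier work on moving critical points does not decide the question. Damon [3] classified their generic local bifurcations. For decaying data, Chung [4] described the zeros of heat solutions at distance $O(\sqrt t)$, and Ishii [5] found zeros that travel at linear speed. Allen and Kon [6] proved that, for exponentially decaying data on the line, no new zero curve appears as $t$ increases. At the other extreme, Enciso, García-Ferrero and Peralta-Salas [7] constructed global solutions, without prescribed growth bounds, in which a local extremum approximately follows a prescribed curve. Objectives in optimization lie between these settings: they grow, at a controlled rate.

For objectives with quadratic growth we find three regimes.

**1. Polynomial tails, $n\ge2$.** Suppose $f=O(|x|^m)$ at infinity. Then the finite-limit hypothesis of [1] holds automatically (Theorem 4.11). For $m>2$, every branch satisfies
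$$
|x_t|\le\exp\bigl(Ct^{(m-2)/2}\bigr),
$$
and this is attained up to the value of $C$. For $m=2$, each branch is bounded by a power of $t$, but no single power works for all objectives (Theorems 4.2 and 4.9). Global minimizers, by comparison, are $O(t^{m/4})$ for large $t$.

**2. Faster tails, $n\ge2$.** For tails $|x|^2e^{B(\log|x|)}$, escape in finite time is possible exactly when $\int^\infty dL/B(L)<\infty$ (Theorem 4.12). Thus the tail $|x|^{(\log\log|x|)^\alpha}$ forbids escape for $\alpha\le1$ and permits it for $\alpha>1$. The escaping branch has Hessian $\succeq I$ throughout, so the continuation criterion itself becomes false without the finite-limit hypothesis.

**3. One dimension.** There is an absolute constant $\kappa$ such that $|x_t|=O(t^\kappa)$ for every nonconstant, exponentially bounded $f$. Neither decay nor coercivity is needed (Theorem 4.4). With quadratic growth and tails of degree $m$, every branch also obeys the bound $O(t^{m/4})$ of the global minimizers (Proposition 4.5).

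The upper bounds for $n\ge2$ combine the branch-energy identity of [1] with Osgood's argument for ordinary differential equations. The link is a version, for unbounded data, of Hamilton's estimate $t\Delta u\le Cu\,(1+\log(\sup u/u))$ [8]. The matching examples are valleys that the heat flow fills from the inside outward. The one-dimensional bound rests on the fact that a branch separates the space-time plane.

## 2. Definitions

Throughout, an *objective* is a measurable function with $|f(x)|\le Ce^{C|x|}$. The integral defining $u=P_tf$ is then holomorphic for $\operatorname{Re}t>0$ and $x\in\mathbb C^n$. In particular, $u$ is real analytic for $t>0$ and satisfies $\partial_tu=\Delta u$. We write $\langle x\rangle=e+|x|$. Positive constants $c,C$ may change from line to line.

**Definition 2.1.** An objective has *growth of order* $p>0$ if $f(x)\ge c|x|^p$ for all $x$.

**Definition 2.2.** Let $f$ have growth of order $p$, and let $B:[1,\infty)\to[1,\infty)$ be nondecreasing. We say that $f$ has *tail* $B$ if
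$$
f(x)\le C\langle x\rangle^pe^{B(\log\langle x\rangle)}\qquad\text{for all }x.
$$
It has a *polynomial tail of degree* $m\ge p$ if $f(x)\le C\langle x\rangle^m$. This is the case $B(L)=1+(m-p)L$.

The decisive condition on the tail is
$$
\int_1^\infty\frac{dL}{B(L)}=\infty. \tag{2}
$$
Every polynomial tail satisfies (2).

**Definition 2.3.** Following [1], a *critical-point branch* is a $C^1$ curve $t\mapsto x_t$, defined on an interval of positive times, with $\nabla u(t,x_t)=0$. It is a *nondegenerate local minimizing branch* if $\nabla^2u(t,x_t)\succ0$. Such a branch, with right endpoint $T$, is *maximal* if it has no extension of the same kind past $T$. A branch *escapes in finite time* if $T<\infty$ and $x_t$ is unbounded as $t\to T$.

**Definition 2.4.** A *runaway pair* on $(0,T)$, where $T\le\infty$, consists of an objective $f$ and a critical-point branch $x_t$ such that:

- $f$ is $C^\infty$ and $f(x)\ge|x|^2$, with equality near the origin;
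- $x_t$ is the global minimizer of $P_tf$ for all small $t$;
- $\nabla^2u(t,x_t)\succeq I$ for all $t\in(0,T)$;
- $|x_t|\to\infty$ as $t\to T$.

The objective in a runaway pair satisfies the growth and profile assumptions of [1] with $a=2$.

## 3. Examples

The first two examples are explicit. The third motivates the construction in Section 4.3 and is not used in any proof.

**Example 3.1 (escape without coercivity).** On $\mathbb R^2$, let
$$
f(\xi,y)=y^2(1+e^{-\xi})+\tfrac12(e^{-\xi}-1)^2 .
$$
Its unique minimizer is the origin, and
$$
P_tf=(y^2+2t)(1+e^{t-\xi})+\tfrac12e^{4t-2\xi}-e^{t-\xi}+\tfrac12 .
$$
The curve $x_t=(3t-\log(1-2t),\,0)$ is a nondegenerate local minimizing branch. It escapes at $T=1/2$.

**Example 3.2 (acceleration on the line).** Let $a_1$ be the largest zero of the Airy function, and consider the bounded objective $f(x)=\int_{a_1}^x\operatorname{Ai}(y)\,dy$. The classical identity behind the Airy wave packet [9] gives
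$$
\partial_xP_tf(x)=e^{tx+2t^3/3}\operatorname{Ai}(x+t^2).
$$
Since $\operatorname{Ai}'(a_1)>0$, the curve $x_t=a_1-t^2$ is a nondegenerate local minimizing branch. A universal exponent in dimension one must therefore be at least $2$.

**Example 3.3 (a valley that fills outward).** Add to $|x|^2$ two walls, one on each side of the first coordinate axis. At position $s=e^L$ along the axis, give them height $s^2e^{\beta(L)}$ and place them at distance $d(s)$. At time $t$ they lift the valley floor by roughly $s^2e^{\beta-d^2/4t}$, so the floor at $s$ begins to fill at time $\tau=d^2/4\beta$.

Near the filling front, the lift decreases with $s$ if $\beta\,\partial_L\log\tau>2$. It then pushes a local minimizer ahead of it. The fastest such front has $\log\tau\approx\int 2\,dL/\beta$, which suggests the test (2).

## 4. Main results

### 4.1. Energy growth and confinement of branches

**Lemma 4.1.** Let $f$ have growth of order $p$, and let $t_0>0$. There is $A>0$ such that
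$$
R:=A\,u(t,x)^{1/p}\ge\langle x\rangle+\sqrt t\qquad(t\ge t_0,\ x\in\mathbb R^n). \tag{3}
$$
With $\ell=\log R\ge1$, the following estimates hold for all $x$.

1. If $f$ has tail $B$ and $T<\infty$, then $t\Delta u\le Cu\,B(\ell+1)$ for $t_0\le t\le T$.
2. If $f$ has a polynomial tail of degree $m$, then $t\Delta u\le u\bigl((m-p)\ell+C\sqrt\ell\bigr)$ for all $t\ge t_0$. If $m=p$, then $t\Delta u\le Cu$.

*Proof.* The set $\{y: x\cdot y\ge0,\ |y|^2\ge t\}$ has $G_t$-mass bounded below by a dimensional constant. On this set, $|x+y|^2\ge|x|^2+t$. Hence $u\ge c(|x|^2+t)^{p/2}$, which gives (3).

Put $w=|y|^2/4t$. Under $G_t(y)\,dy$, the variable $w$ has density $w^{n/2-1}e^{-w}/\Gamma(n/2)$. Since $t\partial_tG_t=(w-n/2)G_t$ and $f\ge0$, we have, for every $q\ge1$,
$$
t\Delta u\le qu+\int_{w>q}w\,f(x+y)\,G_t(y)\,dy. \tag{4}
$$

For (1), take $q=2B(\ell+1)$. If $|y|\le R$, then $\langle x+y\rangle\le2R$, so $f(x+y)\le CR^pe^{q/2}$. Since $\int_{w>q}wG_t\le Ce^{-q/2}$, these $y$ contribute at most $CR^p\le Cu$ to the integral in (4). If $|y|>R$, then $|x+y|\le2|y|$. These $y$ contribute at most $C\int we^{C|y|}G_t$, which is bounded for $t\le T$. This contribution is also at most $Cu$, because $u\ge A^{-p}$.

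For (2), note that $\langle x+y\rangle\le\langle x\rangle+2\sqrt{tw}\le2R\sqrt w$ when $w\ge1$. With $N=(m+n)/2$, the integral in (4) is therefore at most
$$
CR^m\int_q^\infty w^Ne^{-w}\,dw\le CR^mq^Ne^{-q}.
$$
If $m=p$, take $q=1$. In general, take $q=1+(m-p)\ell+N\log\ell$. Then $q\le C\ell$, so $R^mq^Ne^{-q}\le CR^p\le Cu$. Finally, $1+N\log\ell\le C\sqrt\ell$. ∎

**Theorem 4.2.** Let $f$ have growth of order $p$, and let $x_t$ be a critical-point branch on $[t_0,T)$, where $0<t_0<T\le\infty$.

1. If $f$ has a tail satisfying (2), the branch does not escape in finite time.
2. If $f$ has a polynomial tail of degree $m$, then on $[t_0,T)$,
$$
|x_t|\le\exp\bigl(Ct^{m/p-1}\bigr)\quad\text{if }m>p,\qquad |x_t|\le C(1+t)^C\quad\text{if }m=p.
$$

*Proof.* Since $\nabla u(t,x_t)=0$, we have the energy identity $\frac{d}{dt}u(t,x_t)=\Delta u(t,x_t)$ of [1]. Let $\ell(t)$ be the quantity of Lemma 4.1 evaluated along the branch. Then
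$$
p\,t\,\dot\ell=\frac{t\Delta u}{u},\qquad |x_t|\le e^{\ell(t)}.
$$

In case (1), with $T<\infty$, we obtain $t\dot\ell\le CB(\ell+1)$. Therefore
$$
\int_{\ell(t_0)}^{\ell(t)}\frac{dL}{B(L+1)}\le C\log\frac T{t_0},
$$
and the divergence of the integral in (2) bounds $\ell(t)$ from above.

For a polynomial tail with $\gamma=m/p-1>0$, we obtain $t\dot\ell\le\gamma(\ell+C_1\sqrt\ell)$. Equivalently,
$$
\frac d{dt}\log\bigl(\sqrt\ell+C_1\bigr)\le\frac\gamma{2t},
$$
so $\ell\le Ct^\gamma$. If $m=p$, then $t\dot\ell\le C$, and integration gives the last bound. ∎

### 4.2. Speed limits in one dimension

Let $n=1$, and let $h$ be measurable with $|h(y)|\le Me^{|y|}$. Then $g(t,\cdot)=P_th$ is entire, and
$$
|g(t,\xi+i\zeta)|\le2M\exp\Bigl(\frac{\zeta^2}{4t}+|\xi|+t\Bigr). \tag{5}
$$
On the imaginary axis, $g(t,\cdot)$ is a nonvanishing factor times a rescaled Fourier transform of $hG_t$. Thus $g(t,\cdot)\equiv0$ only if $h=0$ almost everywhere.

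We use the following consequence of the two-constants theorem [10, Section 4.3], applied to the disc $|z|<3$ slit along $[1/2,1]$. There is an absolute $\vartheta\in(0,1)$ such that, for every entire $F$ and every $R>0$,
$$
\max_{|z|\le2R}|F|\le\Bigl(\max_{[R/2,R]}|F|\Bigr)^{\vartheta}\Bigl(\max_{|z|\le3R}|F|\Bigr)^{1-\vartheta}. \tag{6}
$$

The next lemma is a form of the familiar principle that a heat solution cannot decay faster than every Gaussian; compare [11]. We need its dependence on $t$ explicitly.

**Lemma 4.3.** Suppose that $h$ is not almost everywhere zero, and let $t_1>0$. There is $A>0$ such that
$$
\max_{[R/2,R]}|g(t,\cdot)|\ge\exp\Bigl(-\frac{4R^2}{\vartheta t}\Bigr)\qquad\text{whenever }t\ge2t_1\text{ and }R\ge At^2.
$$

*Proof.* Choose $\xi_0\in\mathbb R$ with $g(t_1,\xi_0)\ne0$, and put $N=R^2/t$. We have $N\ge A^2t^3$ and $N\ge2At_1R$. For large $A$, it follows that, throughout the stated range,
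$$
R\ge\max\{t,|\xi_0|\},\qquad 2Me^{3R+t}\le e^{N/2},\qquad |g(t_1,\xi_0)|\ge2e^{-N}. \tag{7}
$$

The Gaussian identity $\int G_t(\xi+i\zeta)G_{t-t_1}(\zeta)\,d\zeta=G_{t_1}(\xi)$ and Fubini's theorem give
$$
g(t_1,\xi_0)=\int_{\mathbb R}g(t,\xi_0+i\zeta)\,G_{t-t_1}(\zeta)\,d\zeta.
$$
By (5), the integrand has modulus at most $C\exp(t-t_1\zeta^2/4t^2)$. The range $|\zeta|>R$ thus contributes at most $Ct\exp(t-t_1A^2t^2/4)$. For large $A$, this is less than $|g(t_1,\xi_0)|/2$ for all $t\ge2t_1$. Hence
$$
\max_{|z|\le2R}|g(t,z)|\ge\tfrac12|g(t_1,\xi_0)|\ge e^{-N}.
$$
By (5) and (7), we also have $\max_{|z|\le3R}|g(t,z)|\le e^{3N}$. The lemma now follows from (6). ∎

**Theorem 4.4.** There is an absolute constant $\kappa$ with the following property. If an objective $f$ on $\mathbb R$ is not almost everywhere constant, then each critical-point branch on $[t_0,T)$, where $0<t_0<T\le\infty$, satisfies
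$$
|x_t|\le C(1+t)^\kappa
$$
for some $C$. In particular, no branch escapes in finite time.

*Proof.* After a parabolic rescaling, we may assume $|f|\le Ce^{|x|}$. The function $h=\partial_xP_{t_0}f$ satisfies $|h|\le Me^{|x|}$. It is nonzero, because $P_{t_0}$ is injective and preserves constants. Shift time by $t_0$, so that $g(t,x_t)=0$ on an interval $[0,T')$.

Fix $t_1>0$ with $2t_1<T'$. Choose $A$ so that Lemma 4.3 and (7) hold for both $h(y)$ and $h(-y)$, and put $\varepsilon=\vartheta/400$. We claim that
$$
|x_t|\le\max\bigl\{At^2,\ 4|x_{(1-\varepsilon)t}|\bigr\}\qquad(2t_1\le t<T'). \tag{8}
$$

Suppose that (8) fails at $t$. By reflection, we may assume $R:=x_t>0$. Set $s=(1-\varepsilon)t$, $N=R^2/t$, and $\mu=R/(8\varepsilon t)\ge1$. Consider the heat solution
$$
v(r,y)=2M\exp\bigl(t+R/4+\mu(R/4-y)+\mu^2(r-s)\bigr).
$$
For $y\le R/4$ we have $|y|\le R/4+\mu(R/4-y)$. By (5), it follows that $|g(r,y)|\le v(r,y)$ for these $y$ and all $r\in[s,t]$.

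Choose $Y<\min\{0,\min_{[s,t]}x_r\}$, and consider the region $\{s\le r\le t,\ Y\le y\le x_r\}$. The inequality $|g|\le v$ holds on its left side. It holds on its bottom because $x_s\le R/4$, and on its right side because $g(r,x_r)=0$. By the maximum principle it holds throughout. Thus, using (7),
$$
\max_{[R/2,R]}|g(t,\cdot)|\le e^{N/2}\,e^{-\mu R/4+\mu^2\varepsilon t}=\exp\Bigl(\frac N2-\frac N{64\varepsilon}\Bigr)<e^{-4N/\vartheta}.
$$
This contradicts Lemma 4.3 and proves (8).

Define $\kappa>2$ by $4(1-\varepsilon)^\kappa=1$, and put $X(t)=|x_t|/t^\kappa$. Then (8) reads
$$
X(t)\le\max\{At^{2-\kappa},\,X((1-\varepsilon)t)\}.
$$
Iterating until the time lies in $[t_1,2t_1)$ shows that $X$ is bounded on $[t_1,T')$. The branch is bounded on $[0,t_1]$ by continuity. ∎

**Proposition 4.5.** Let $f$ on $\mathbb R$ have growth of order $p$ and a polynomial tail of degree $m\ge2$. Then each critical-point branch on $[t_0,T)$ satisfies $|x_t|\le Ct^{m/(2p)}$.

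*Proof.* Let $R_0=|x_{t_0}|$. By reflection, it suffices to treat a time $t$ with $x_t>R_0$. Let $s\in[t_0,t)$ be the last earlier time with $x_s=R_0$, so that $x_r\ge0$ on $[s,t]$. Put
$$
v(r,y)=A\bigl(2(m-1)r+\min\{y,0\}^2\bigr)^{m/2}.
$$
This function is $C^1$ and satisfies $v_r\ge v_{yy}$, where the right second derivative is used at $y=0$. We have $u(r,y)\le C(r^{m/2}+|y|^m)$ for $r\ge t_0$. We can therefore fix $A$, independently of $s$ and $t$, so that $u(s,y)\le v(s,y)$ for $y\le R_0$.

For $\varepsilon>0$, let $w=u-v-\varepsilon e^{2r}\cosh(y+1)$. It tends to $-\infty$ as $y\to-\infty$, so it attains a maximum on $\{s\le r\le t,\ y\le x_r\}$. The maximum is not on the branch, where $w_y<0$. Nor is it at a point with $r>s$ and $y<x_r$, since $w_r-w_{yy}<0$. It is therefore attained at $r=s$, and so $w\le0$.

Letting $\varepsilon\to0$ gives $u(t,x_t)\le Ct^{m/2}$. Now apply (3). ∎

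### 4.3. Construction of runaway branches

Let $n\ge2$. Fix $b\ge1$ and a $C^2$ function $\beta:[1,\infty)\to[1,\infty)$ such that
$$
0\le\beta'\le b\,\beta^{1/4},\qquad|\beta''|\le b\,\beta^{-3/5},\qquad\sup\beta>\beta_*. \tag{9}
$$
Here $\beta_*$ is a large constant depending only on $b$. Until the end of Lemma 4.6, the constants $c,C$ depend only on $b$, and we enlarge $\beta_*$ as needed.

The first inequality in (9) gives $\beta(L)=O(L^{4/3})$. Choose $L_0\ge1$ with $\beta(L_0)\ge\beta_*$, and put $\rho_0=e^{L_0}$. We will enlarge $L_0$ once, in Lemma 4.7.

For $L\ge L_0$, define
$$
\tau(L)=\exp\int_{L_0}^L\frac{2+2\beta^{-1/4}}{\beta},\qquad D=\beta\tau,\qquad\delta=\frac{D'}D=\frac{2+2\beta^{-1/4}+\beta'}\beta .
$$
From (9),
$$
0<\delta\le C\beta^{-3/4}\le1,\qquad\frac{\delta'}\delta\le|\beta''|\le b\,\beta^{-3/5}. \tag{10}
$$

Let $\theta=\tau/(1-\beta^{-2/3})$. Then $1<\theta\le2\tau\le e^L$, and
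$$
(\log\theta)'\ge2\beta^{-1}-C\beta^{-17/12}>0 .
$$
The limit $T_*=\theta(\infty)$ is finite exactly when $\int^\infty dL/\beta<\infty$. For $0<t<T_*$, put
$$
\Lambda(t)=\min\{L\ge L_0:\theta(L)\ge t\},\qquad\rho(t)=e^{\Lambda(t)}.
$$
The function $\rho$ is continuous, equals $\rho_0$ for $t\le1$, satisfies $\rho(t)\ge t$, and tends to infinity as $t\to T_*$.

Write $s=x_1+3\rho_0$, where $x_1$ is the first coordinate of $x$, and $L=\log s$. The walls of the valley are given by
$$
\Omega(x)=\begin{cases}s^2e^{\beta(L)}&\text{if }s\ge\rho_0\text{ and }x_2^2>4D(L),\\0&\text{otherwise.}\end{cases}
$$
Integrating first in $x_2,\dots,x_n$ shows that, on the first axis, $P_t\Omega$ is the one-dimensional convolution $W_t=G_t*V_t$ in the variable $s$, where
$$
V_t(s)=s^2e^{\beta(L)}Q(z)\,\mathbf 1_{s\ge\rho_0},\qquad z=\frac{D(L)}t,\qquad Q(z)=\operatorname{erfc}\sqrt z .
$$

We need three facts about $\eta(z)=-zQ'(z)/Q(z)$:
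$$
\eta Q=\sqrt{z/\pi}\,e^{-z},\qquad z\le\eta\le z+\tfrac12,\qquad z\eta'\le\eta. \tag{11}
$$
The first follows by differentiating $Q$. For the second, write $z/\eta=\int_0^\infty e^{-r}(1+r/z)^{-1/2}dr$ and use $e^{-r/2z}\le(1+r/z)^{-1/2}\le1$. The third then follows from $z\eta'/\eta=\frac12-z+\eta$.

**Lemma 4.6.** Let $0<t<T_*$ and $\rho=\rho(t)$. The function $V_t$ is decreasing and convex on $[\rho,\infty)$, and its right derivative at $\rho$ satisfies $|V_t'(\rho)|\le\rho\,e^{\beta(\log\rho)}$. If $\rho>\rho_0$, then $V_t'(2\rho)\le-12\rho$.

*Proof.* Put $\sigma=-\partial_L\log V_t=\delta\eta(z)-2-\beta'$. Then
$$
V_t'=-\frac{\sigma V_t}s,\qquad V_t''=\frac{(\sigma^2+\sigma-\partial_L\sigma)V_t}{s^2}. \tag{12}
$$

For $L\ge\Lambda=\Lambda(t)$ we have $\theta(L)\ge t$, which means $z\ge\beta-\beta^{1/3}$. By (10) and (11),
$$
\sigma\ge2\beta^{-1/4}-\delta\beta^{1/3}\ge2\beta^{-1/4}-C\beta^{-5/12}\ge\beta^{-1/4}.
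$$
Since $\delta\eta=\sigma+2+\beta'$, we also obtain
$$
\partial_L\sigma\le\Bigl(\frac{\delta'}\delta+\delta\Bigr)\delta\eta+|\beta''|\le C\beta^{-3/5}\bigl(\sigma+\beta^{1/4}\bigr)\le C\beta^{-1/10}\sigma\le\sigma .
$$
Monotonicity and convexity now follow from (12). The bound on $|V_t'(\rho)|$ follows from $\sigma Q\le\delta\eta Q\le1$.

Suppose $\rho>\rho_0$, so that $\theta(\Lambda)=t$. Evaluate $\beta$, $z$ and $\sigma$ at $L=\Lambda+\log2$. Since $\beta'\le\beta$, we have $\beta(\Lambda)\le\beta\le2\beta(\Lambda)$. Hence
$$
1\le z=\beta\bigl(1-\beta(\Lambda)^{-2/3}\bigr)\frac{\tau(L)}{\tau(\Lambda)}\le(\beta-\beta^{1/3})\,e^{8/\beta}\le\beta-\tfrac12\beta^{1/3}.
$$
By (11), $Q(z)\ge cz^{-1/2}e^{-z}$ for $z\ge1$. Therefore
$$
-\frac{V_t'(2\rho)}{2\rho}=\sigma e^\beta Q(z)\ge c\,\beta^{-3/4}e^{\beta^{1/3}/2}\ge6 .\qquad∎
$$

**Lemma 4.7.** If $L_0$ is large enough, then for all $0<t<T_*$, with $\rho=\rho(t)$,
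$$
W_t''\ge-\tfrac14\ \text{ on }[2\rho,\infty),\qquad 2(2\rho-3\rho_0)+W_t'(2\rho)\le-1 .
$$

*Proof.* Let $\widetilde V$ agree with $V_t$ on $[\rho,\infty)$, and continue it to the left by its tangent line at $\rho$. It is convex and decreasing on $\mathbb R$. Thus $G_t*\widetilde V$ is convex. Keeping only the half of the Gaussian to the left of $2\rho$ gives
$$
(G_t*\widetilde V)'(2\rho)\le\tfrac12V_t'(2\rho)\le0. \tag{13}
$$

The difference $E=V_t-\widetilde V$ vanishes for $s\ge\rho$. By Lemma 4.6 and the monotonicity of $\beta$,
$$
|E(s)|\le2\rho^2e^{\beta(\log\rho)}(1+\rho-s)\qquad(s<\rho).
$$
For $k=1,2$ and $y\ge\rho\ge\max\{t,1\}$, scaling gives $|G_t^{(k)}(y)|\le Cy^{-k-1}e^{-y^2/8t}\le Ce^{-y/8}$. Hence, for $s\ge2\rho$,
$$
|(G_t*E)^{(k)}(s)|\le C\rho^2e^{\beta(\log\rho)}\int_\rho^\infty(1+y)e^{-y/8}\,dy\le C\rho^3e^{\beta(\log\rho)-\rho/8},
$$
with $C$ absolute. Since $\beta(L)=O(L^{4/3})$, we may choose $L_0$ so that this is at most $1/4$ for every $\rho\ge\rho_0$. This proves the first claim.

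For the second claim, use (13). If $\rho=\rho_0$, its left side is at most $-2\rho_0+\frac14$. If $\rho>\rho_0$, Lemma 4.6 bounds it by $4\rho-6\rho+\frac14$. Both are less than $-1$. ∎

**Proposition 4.8.** Let $\beta$ satisfy (9), and put $J(L)=\int_1^L(2\beta^{-1}+2\beta^{-5/4})$. There is a runaway pair on an interval $(0,T)$ such that
$$
f(x)\le C\langle x\rangle^2e^{\beta(\log\langle x\rangle)},\qquad t\le2\exp J\bigl(\log(|x_t|+C)\bigr). \tag{14}
$$
Moreover, $T<\infty$ if and only if $\int_1^\infty dL/\beta<\infty$.

*Proof.* Let $\chi$ be a smooth radial function, supported in the unit ball, with $0\le\chi\le1$ and $\chi=1$ near the origin. Since $D\ge1$, the function $\Omega$ vanishes on the ball of radius $2$. Thus $k=\chi P_\varepsilon\Omega$ tends to zero in $C^2(\mathbb R^n)$ as $\varepsilon\to0$. Fix $\varepsilon\in(0,1/2)$ with $|\nabla k|\le1/4$ and $\|\nabla^2k\|\le1/4$. Define
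$$
f=|x|^2+(1-\chi)P_\varepsilon\Omega,\qquad T=T_*-\varepsilon .
$$

The function $f$ is smooth, and $f\ge|x|^2$ with equality near the origin. The logarithm of $\psi(r)=r^2e^{\beta(\log r)}$ is increasing and Lipschitz on $[e,\infty)$. It follows that $\Omega(x+y)\le C\psi(\langle x\rangle)e^{C|y|}$. Integrating against $G_\varepsilon$ gives the first bound in (14). In particular, $f$ is exponentially bounded.

For $0<t<T$ we have
$$
u(t,\cdot)=|x|^2+2nt+P_{t+\varepsilon}\Omega-P_tk .
$$
This function is even in each of $x_2,\dots,x_n$. On the first axis, its gradient is therefore parallel to the axis and its Hessian is diagonal. On that axis $\partial_2^2P_{t+\varepsilon}\Omega\ge0$, because $\int_{|y|>d}G_r''(y)\,dy=-2G_r'(d)>0$ for all $d,r>0$. Also, $P_{t+\varepsilon}\Omega$ does not depend on $x_3,\dots,x_n$.

Let $H_t$ be the part of the first axis where $s\ge2\rho(t+\varepsilon)$. Lemma 4.7 and the bounds on $k$ give
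$$
\nabla^2u\succeq\tfrac32I\ \text{ on }H_t,\qquad\partial_1u\le-\tfrac34\ \text{ at the endpoint of }H_t.
$$
Hence $H_t$ contains exactly one critical point $x_t$, and it is not the endpoint. The implicit function theorem along the axis, together with the continuity of $\rho$, shows that $x_t$ is smooth in $t$.

Since $|x_t|+3\rho_0\ge2\rho(t+\varepsilon)$, the branch tends to infinity as $t\to T$. The same inequality, combined with $t\le\theta(\Lambda(t+\varepsilon))\le2e^{J(\Lambda(t+\varepsilon))}$, gives the second bound in (14).

Finally, for $t\le1/2$ the half-axis $H_t$ contains the origin. Thus $|x_t|\le|\nabla u(t,0)|\to0$ as $t\to0$. Every global minimizer $y$ of $P_tf$ satisfies $|y|^2\le u(t,0)\to0$. For small $t$, the function $P_tf$ is strictly convex on a fixed ball about the origin, so $y=x_t$. ∎

**Theorem 4.9.** Let $n\ge2$.

1. For each $m>2$, there is a runaway pair on $(0,\infty)$, with a polynomial tail of degree $m$, such that $|x_t|\ge\exp\bigl(ct^{(m-2)/2}\bigr)$ for all large $t$.
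2. For each $N>0$, there is a runaway pair on $(0,\infty)$, with a polynomial tail of degree $2$, such that $|x_t|\ge t^N$ for all large $t$.

*Proof.* For (1), take $\beta(L)=1+(m-2)L$. It satisfies (9), and $J(L)\le\frac2{m-2}\log L+C$. For (2), take $b=1$ and a constant $\beta>\max\{\beta_*,4N\}$, so that $J(L)\le4L/\beta$. In both cases Proposition 4.8 gives $T=\infty$, and (14) gives the stated bound. ∎

### 4.4. Continuation without a finite-limit hypothesis

We use two standard facts about the o-minimal structure $\mathbb R_{\mathrm{an}}$, generated by analytic functions restricted to compact boxes [12]. Connected components of definable sets are definable. A definable real function on an interval is monotone on each of finitely many subintervals that partition it.

**Lemma 4.10.** A bounded nondegenerate local minimizing branch on $[t_0,T)$, where $0<t_0<T<\infty$, has finite length. In particular, it converges as $t\to T$.

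*Proof.* Choose $M>\sup|x_t|$. Since $u$ is analytic near $[t_0,T]\times[-M,M]^n$, the set
$$
Z=\{(t,x)\in(t_0,T)\times(-M,M)^n:\ \nabla u=0,\ \det\nabla^2u\ne0\}
$$
is definable. The graph of the branch over $(t_0,T)$ is connected. It is closed in $Z$ by continuity, and open in $Z$ by the implicit function theorem. It is therefore a component of $Z$, and so is definable. Each coordinate of $x_t$ is then bounded and piecewise monotone, which gives finite length. ∎

**Theorem 4.11.** Assume either that $n=1$, or that $f$ has growth of some order $p>0$ and a tail satisfying (2). Let $x_t$ be a nondegenerate local minimizing branch on $(0,T)$, with $T<\infty$. Then $x_t$ converges to a point $\bar x$ as $t\to T$. The branch extends past $T$ as a nondegenerate local minimizing branch if and only if $\nabla^2u(T,\bar x)\succ0$. If it is maximal, then
$$
\lim_{t\to T}\lambda_{\min}\bigl(\nabla^2u(t,x_t)\bigr)=0. \tag{15}
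$$

*Proof.* By Theorem 4.2 or Theorem 4.4, the branch is bounded near $T$. Lemma 4.10 gives the limit $\bar x$.

The remaining step is the argument of [1]. By continuity, $\nabla u(T,\bar x)=0$ and $\nabla^2u(T,\bar x)\succeq0$. If this Hessian is positive definite, the implicit function theorem extends the branch. Otherwise no nondegenerate extension exists, and (15) holds by continuity. ∎

**Theorem 4.12.** Let $n\ge2$, and let $B:[1,\infty)\to[1,\infty)$ be nondecreasing. Let $\mathcal F_B$ be the class of objectives with growth of order $2$ and tail $B$. The following are equivalent.

(a) $\int_1^\infty dL/B(L)=\infty$.

(b) No critical-point branch of any $f\in\mathcal F_B$ escapes in finite time.

(c) For every $f\in\mathcal F_B$, every maximal nondegenerate local minimizing branch on $(0,T)$ with $T<\infty$ satisfies (15).

If these conditions fail, there is a runaway pair with $f\in\mathcal F_B$ and $T<\infty$.

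*Proof.* Theorems 4.2 and 4.11 show that (a) implies (b) and (c). A runaway pair with $T<\infty$ violates both (b) and (c). It remains to construct one in $\mathcal F_B$ when (a) fails.

Put $\widetilde B(L)=\min\{B(L),L^{5/4}\}$ for $L\ge1$, and $\widetilde B(L)=1$ for $L<1$. This function is nondecreasing, and $\int_1^\infty dL/\widetilde B<\infty$. Choose a smooth probability density $\varphi$ with compact support in $(1/2,1)$, and set
$$
\beta(L)=\int\widetilde B(vL)\,\varphi(v)\,dv=\int\widetilde B(w)\,\varphi(w/L)\,\frac{dw}L .
$$
Then $\beta$ is smooth and nondecreasing, with $\widetilde B(L/2)\le\beta(L)\le\widetilde B(L)$. In particular, $\int_1^\infty dL/\beta<\infty$. Differentiating the second formula gives
$$
\beta'\le CL^{1/4},\qquad|\beta''|\le CL^{-3/4}.
$$
By monotonicity, $(L-1)/\beta(L)\le\int_1^\infty d\lambda/\beta(\lambda)$. Hence $cL\le\beta(L)\le L^{5/4}$, and (9) follows.

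Proposition 4.8 now gives a runaway pair with $T<\infty$. Its objective lies in $\mathcal F_B$ because $\beta\le B$. ∎

## 5. Discussion

At small scales, the tail of an objective contributes only an exponentially small error near the minimizer. Over a finite range of scales, it decides whether a nonsingular Hessian is enough to continue a branch. The relevant quantity is the logarithm of the ratio between the upper and lower bounds on $f$. Lemma 4.1 shows that it bounds the relative growth rate of the branch energy, and the valley of Section 4.3 attains that rate to leading order.

The dependence on dimension has a geometric source. For $n\ge2$, heat can reach a branch from walls on either side all along its route. On the line, the branch is a zero curve of $\partial_xu$ and shields the region behind it. Fast motion would make $\partial_xu$ smaller there than analyticity allows.

Three quantitative questions are not settled here. The best universal exponent in Theorem 4.4 is at least $2$ by Example 3.2, while our proof gives a much larger value. For quadratic tails in dimension $n\ge2$, we have not found the best power of $t$ in terms of the ratio of the two growth constants. Finally, the upper bounds hold for every growth order $p>0$, but we have proved their sharpness only for $p=2$.

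## 6. Conclusions

Under power growth and polynomial tails, a nondegenerate minimizing branch can end at a finite scale only by converging to a degenerate critical point. For quadratic growth in dimension $n\ge2$, this remains true for exactly those tails with $\int^\infty dL/B(L)=\infty$. For tails of degree $m>2$, the fastest branches have $\log|x_t|$ of order $t^{(m-2)/2}$. In dimension one, all branches of nonconstant, exponentially bounded objectives satisfy a polynomial bound with a single absolute exponent.

## References

[1] H. Jo, *From nonsmooth minima to smooth branches via heat kernel regularization*, arXiv:2604.05372 (2026).

[2] H. Mobahi and J. Fisher III, *A theoretical analysis of optimization by Gaussian continuation*, Proc. AAAI Conference on Artificial Intelligence 29 (2015).

[3] J. Damon, *Local Morse theory for solutions to the heat equation and Gaussian blurring*, J. Differential Equations 115 (1995), 368–401.

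[4] J. Chung, *Long-time asymptotics of the zero level set for the heat equation*, Quart. Appl. Math. 70 (2012), 705–720.

[5] H. Ishii, *Asymptotic profiles of zero points of solutions to the heat equation*, Proc. Amer. Math. Soc. 152 (2024), 4451–4461.

[6] B. Allen and M. Kon, *The Marr conjecture and uniqueness of wavelet transforms*, arXiv:1401.0542.

[7] A. Enciso, M. Á. García-Ferrero and D. Peralta-Salas, *Approximation theorems for parabolic equations and movement of local hot spots*, Duke Math. J. 168 (2019), 897–939.

[8] R. S. Hamilton, *A matrix Harnack estimate for the heat equation*, Comm. Anal. Geom. 1 (1993), 113–126.

[9] M. V. Berry and N. L. Balazs, *Nonspreading wave packets*, Amer. J. Phys. 47 (1979), 264–267.

[10] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[11] L. Escauriaza, C. E. Kenig, G. Ponce and L. Vega, *Decay at infinity of caloric functions within characteristic hyperplanes*, Math. Res. Lett. 13 (2006), 441–453.

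[12] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), 497–540.
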